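\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\hG}{\widehat G_n}
\newcommand{\hb}{\widehat\beta}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{A Short Proof of Feature Selection Consistency in Overspecified Finite Mixture of Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the double-penalized likelihood estimator of Khalili, Liu, Nguyen and Ho for sparse finite mixtures of regressions fitted with too many components. Their main theorem states that, with probability tending to one, the estimator sets every irrelevant regression coefficient to zero. We give a short, self-contained proof. It combines a logarithmic bound on the likelihood ratio, obtained from a union bound, with a calculus inequality that converts this bound into a bound on the score. No convergence rate, entropy integral or limit theorem for mixture likelihood ratios is needed, and ordinary identifiability takes the place of strong identifiability. The proof also shows that the regression vector of every redundant component is exactly zero.
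\end{abstract}

\section{Introduction}

A finite mixture of regressions (FMR) describes a population made of several hidden groups, each with its own regression of a response on a vector of features \citep{MP}. When few features matter, it is usual to add a sparsity penalty to the log-likelihood. Selection consistency is well understood when the number $K_0$ of groups is known \citep{KC,SBG}. The proofs follow \citet{FL}: find the convergence rate of the estimator, bound the score by a Taylor expansion, and check that the slope of the penalty exceeds this bound.

When $K>K_0$ components are allowed, the model is singular, and the parameters may converge at rate $n^{-1/4}$ or more slowly \citep{Chen,HYJ}. For this setting, \citet{KLNH} penalize both the mixing proportions and the regression coefficients. Their main result, Theorem~2 of that paper, is that the true zeros are still recovered. Their proof is the only one we know. It resembles that of \citet{MK} for order selection and has four ingredients:
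\begin{enumerate}
\item a bound on the likelihood ratio statistic, quoted from \citet{DG};
\item a Hellinger rate, derived from bracketing entropy and peeling;
\item an inequality between the Hellinger and Wasserstein distances, derived from strong identifiability;
\item a third-order expansion of the log-likelihood around an oracle fit.
\end{enumerate}

Our argument uses none of these. It starts from the fact that no mixture beats the true one by more than $O_P(\log n)$ in log-likelihood. A superfluous coefficient of appreciable size costs far more than this in penalty, so all such coefficients are small. If one of them were nonzero, the steep penalty would force a large score at some fit that is nearly as good as the truth. A short step along that score would then gain more than $O_P(\log n)$, which is impossible.

Several of the ideas are known. The union bound is the classical way to control the sum of \citet{Sht}. For mixtures, \citet{NN} prove an $O_P(\log n)$ likelihood ratio bound under an integrable envelope by entropy methods and apply it to order selection. An integrable envelope for two derivatives also appears in \citet{CR}. Treating large and small coefficients of a global solution separately is familiar from \citet{ZZ}. The closest general result we know is that of \citet{YY}. They show that bridge-type penalties select a parsimonious representation in non-identifiable models, assuming a quadratic bound on the log-likelihood and a local separation condition. Our calculus lemma begins with the inequality of \citet{Gl}.

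We make two contributions. First, we prove the sparsity theorem of \citet{KLNH} without locating the estimator at any rate. The step that allows this is to bound the score by the likelihood ratio itself. Second, we obtain a sharper conclusion under weaker identifiability, which covers Gaussian models with unknown intercept and variance. Parts (ii) and (iii) of their Theorem~1 and their convergence rates, which they use as steps toward sparsity, are bypassed and not reproved.

Sections~\ref{sec:model} and~\ref{sec:est} define the model and the estimator. Section~\ref{sec:asymp} states the results, and Section~\ref{sec:disc} discusses them. The regularity conditions are in Appendix~\ref{app:cond}, and the whole proof is in Appendices~\ref{app:proof} and~\ref{app:aux}. Appendix~\ref{app:add} treats variants.

\medskip\noindent
{\bf Notation.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and operator norms, and $W_r$ for the Wasserstein distance of order $r$. The support $\supp(\beta)$ of a vector is the index set of its nonzero entries. The empirical measure is $P_n$, and $Pg=\int g\,dP$. Constants $C$ do not depend on $n$ and may change from line to line.

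\section{Sparse finite mixture of regressions}\label{sec:model}

An observation is $V=(X,Y)$, where the feature vector $X\in\mathbb R^p$ has law $P_X$. Parameters $\Phi=(\beta,\phi)$ range over a compact set $\Theta=\Omega_1\times\Omega_2\subset\mathbb R^p\times\mathbb R^+$; a known dispersion $\phi$ is omitted from $\Phi$. Given a link function $h$, let
\[
f_\Phi(x,y)=f\big(y;h(x^\top\beta),\phi\big)
\]
be a density in $y$ with respect to a $\sigma$-finite measure $\nu_Y$. Then $f_\Phi$ is a density with respect to $\mu=P_X\otimes\nu_Y$. The class $\cG_K$ consists of the mixing measures $G=\sum_{j=1}^m\pi_j\delta_{\Phi_j}$ on $\Theta$ with $m\le K$ and all $\pi_j>0$. We put $q_G=\sum_j\pi_jf_{\Phi_j}$.

The sample $V_1,\dots,V_n$ is i.i.d.\ from the law $P_0$ with density $q_0=q_{G_0}$. Here $G_0=\sum_{k=1}^{K_0}\pi_k^0\delta_{\Phi_k^0}$ has distinct atoms $\Phi_k^0=(\beta_k^0,\phi_k^0)$, and $S_k=\supp(\beta_k^0)$. The measure $G_0$, the dimension $p$ and the bound $K>K_0$ are fixed.

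\section{Estimation and feature selection in overspecified FMR}\label{sec:est}

For $G\in\cG_K$ with $m$ components, let
\[
\ell_n(G)=\sum_{i=1}^n\log q_G(V_i),\qquad
J_n(G)=\sum_{j=1}^m\sum_{l=1}^p r_{\lambda_n}(\beta_{jl}),\qquad
L_n(G)=\ell_n(G)-\rho_m(\pi)-nJ_n(G).
\]
The estimator $\hG=\sum_{j=1}^{\widehat m}\widehat\pi_j\delta_{\widehat\Phi_j}$, with $\widehat\Phi_j=(\hb_j,\widehat\phi_j)$, is any maximizer of $L_n$ over $\cG_K$. Typical choices are $\rho_m(\pi)=-C\sum_j\log\pi_j$ and the SCAD or MCP penalty for $r_{\lambda_n}$.

A measure with fewer than $K$ components is charged only for the components it has. This is the rule in the proofs of \citet{KLNH}, where $G_0$ competes with $\hG$ at the price $\rho_{K_0}(\pi^0)+nJ_n(G_0)$. Remark~\ref{rem:exact} covers maximization over exactly $K$ components.

\section{Asymptotic Study}\label{sec:asymp}

\subsection{Preliminaries}

The Voronoi index set $\widehat{\mathcal I}_k$ contains those $j$ for which $\widehat\Phi_j$ is strictly closer to $\Phi_k^0$ than to any other true atom. For $j\in\widehat{\mathcal I}_k$, let $\hb_{j,2}$ collect the entries of $\hb_j$ outside $S_k$. Let $j_k$ be the index of a fitted atom nearest to $\Phi_k^0$.

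We keep the labels of \citet{KLNH} for the conditions, but list only the clauses that we use. Our theorems therefore hold under their full conditions as well. From strong identifiability we need only the case in which all derivative terms are absent.

\begin{itemize}
\item[(SI)] The map $\Phi\mapsto f_\Phi(v)$ is twice differentiable. For distinct $\Phi_1,\dots,\Phi_m\in\Theta$, the functions $f_{\Phi_j}$ are linearly independent in $L^1(\mu)$.
\item[(P0)] Each $\rho_m$ is finite, nonnegative and symmetric on $(0,1]^m$, and diverges as $\min_j\pi_j\to0$. Merging two components does not increase the penalty.
\item[(P1)] The function $r_{\lambda_n}$ is even, nondecreasing on $[0,\infty)$, and zero at zero. For some $\delta>0$ and all large $n$, it equals a constant $c_n$ on $\{|t|>\delta\lambda_n\}$. Both $c_n$ and $\lambda_n$ tend to zero.
\item[(P2)] Let $\gamma_n\asymp(\log n/n)^{1/2}$ and $b_n=\gamma_n^{1/2}\log n$. Then $r_{\lambda_n}$ is differentiable on $(0,b_n]$, and $a_n=\inf_{(0,b_n]}r'_{\lambda_n}$ satisfies $a_n/\gamma_n^{1/2}\to\infty$.
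\end{itemize}

By (P0), merging equal atoms cannot decrease $L_n$, so we may allow repeated atoms in $\cG_K$. The minimum-signal condition $\min_k\min_{l\in S_k}|\beta^0_{kl}|/\lambda_n\to\infty$ holds automatically, because $G_0$ is fixed. Conditions (R1)--(R4) on the family, and the conventions under which we read them, are in Appendix~\ref{app:cond}.

\subsection{Main Results}

The only preliminary fact we need about $\hG$ is consistency, with no rate.

\begin{theorem}\label{thm:cons}
Under (P0), (P1), (SI) and (R1), almost surely $W_r(\hG,G_0)\to0$ for every $r\ge1$, and $\widehat\Phi_{j_k}\to\Phi_k^0$ for every $k\in[K_0]$.
\end{theorem}

\begin{theorem}\label{thm:sparse}
Assume (P0)--(P2), (SI) and (R1)--(R4). With probability tending to one,
\begin{equation}\label{eq:main}
\supp(\hb_{j_k})=S_k\ \text{ for all }k\in[K_0],\qquad
\hb_j=0\ \text{ for all }j\notin\{j_1,\dots,j_{K_0}\}.
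\end{equation}
In particular,
\begin{equation}\label{eq:source}
\mathbb P\bigg(\bigcap_{k=1}^{K_0}\bigcap_{j\in\widehat{\mathcal I}_k}\{\hb_{j,2}=0\}\bigg)\to1 .
\end{equation}
Conditions (R2) and (R3) may be replaced by the envelope condition (E) of Appendix~\ref{app:cond}, which they imply.
\end{theorem}

Statement \eqref{eq:source} is Theorem~2 of \citet{KLNH}.

\begin{remark}
By \eqref{eq:main}, the global maximizer eventually does not fit a nonzero true regression vector twice. The divergence of $\rho_m$ plays no part in the proof, which also applies when $\rho_m\equiv0$.
\end{remark}

\begin{remark}\label{rem:exact}
Suppose $L_n$ is maximized over fits with exactly $K$ components. Both theorems remain true for the logarithmic penalty $\rho_K$ when $0\in\Omega_1$. Without a further assumption of this kind, \eqref{eq:source} is false for that estimator. Appendix~\ref{app:exact} proves both claims.
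\end{remark}

\begin{remark}
Theorem~\ref{thm:sparse} applies to Gaussian FMR with unknown intercept and variance, a model that is not strongly identifiable and that \citet{KLNH} leave open. See Appendix~\ref{app:gauss}.
\end{remark}

\section{Summary and Discussion}\label{sec:disc}

Exact zeros in an overspecified FMR follow from consistency and a logarithmic likelihood ratio bound. The local geometry of the singular model does not enter.

The threshold $\gamma_n^{1/2}$ in (P2) appears in our proof because of a moment condition: we know only that $(h_3F/q_0)^{2/3}$ is $P_0$-integrable, with $h_3$ and $F$ as in Appendix~\ref{app:cond}. If $h_3F/q_0$ is itself integrable, use $z^2$ in place of $|z|^{4/3}$ in Lemma~\ref{lem:calc}, and take $s=\gamma_n/\sqrt{C_\epsilon}$ in Step~3. With $a_n=b_n=\lambda_n/2$, the same proof then covers SCAD and MCP whenever $\lambda_n\to0$ and $\lambda_n/\gamma_n\to\infty$.

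Our results, like those of \citet{KLNH}, concern global maximizers. They say nothing about local maximizers reached by the EM algorithm, or about growing dimension.

\appendix

\section{Regularity Conditions}\label{app:cond}

\begin{itemize}
\item[(R1)] Almost surely, $\sup_{G\in\cG_K}\big|(P_n-P_0)\log\{(q_G+q_0)/(2q_0)\}\big|\to0$.
\item[(R2)] There are $C,\alpha>0$ with $\|\nabla^2f_\Phi(v)-\nabla^2f_{\Phi'}(v)\|\le C\|\Phi-\Phi'\|^\alpha$ for all $v,\Phi,\Phi'$.
\item[(R3)] (a) For almost every $x$, $|\log f_\Phi(x,\cdot)|\le h_1(\cdot\,;x)$, where $h_1(\cdot\,;x)$ is integrable with respect to the dominating measure $\nu_Y$.

(b) After division by $q_0$, the derivatives of $f_\Phi$ of order at most five at the true atoms lie in $L^3(P_0)$, and those of order five have an $L^3(P_0)$ envelope near the true atoms.
\item[(R4)] There are $\epsilon_1>0$ and $h_3\in L^2(P_0)$ such that $q_0\le h_3q_G$ for all $G\in\cG_K$ with $W_2(G,G_0)<\epsilon_1$.
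\end{itemize}

Our (R4) follows by averaging the bound $f_\Phi/q_G\le h_3$ of \citet{KLNH} over the true atoms. Clause (R3)(b) is used only in Appendix~\ref{app:weak}.

We make three conventions explicit.
\begin{enumerate}
\item Each $\beta_k^0$ is an interior point of $\Omega_1$. \citet{KLNH} use this in their stationarity equations.
\item Differentiability and (R2) refer to an open neighborhood $U$ of $\Theta$ on which $f_\Phi$ remains a density.
\item The moment bounds in (R3)(b) and (R4) refer to the joint law of $(X,Y)$, with radii that do not depend on $x$. \citet{KLNH} write them for each $x$, but use them in this joint form when applying the law of large numbers.
\end{enumerate}

Let $\Theta_\epsilon$ be the closed $\epsilon$-neighborhood of $\Theta$. The proof uses (R2) and (R3) only through the following consequence, proved in Lemma~\ref{lem:env}.
\begin{itemize}
\item[(E)] There are $\epsilon\in(0,1]$ and $F\in L^1(\mu)$ such that $\Theta_{2\epsilon}\subset U$, the map $\Phi\mapsto f_\Phi(v)$ is $C^2$, and
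\[
\max\{f_\Phi,\ \|\nabla f_\Phi\|,\ \|\nabla^2f_\Phi\|\}\le F\qquad\text{for all }\Phi\in\Theta_{2\epsilon}.
\]
\end{itemize}

Clause (R3)(a) forces $\nu_Y$ to be finite, whereas (E) does not depend on the choice of dominating measure. With the customary dominating measures it is therefore best to check (E) directly. For bounded features one may take $F=Ce^{-y^2/C}$ in the Gaussian model, $F=C^{y+1}/y!$ in the Poisson model, and $F=C$ in the binomial model. Appendix~\ref{app:weak} discusses a weaker reading of (R3)(a).

\section{Proof of the Main Results}\label{app:proof}

Put $\kappa_n=\rho_{K_0}(\pi^0)$. We use only that $\kappa_n=O(\log n)$. The inequality $L_n(\hG)\ge L_n(G_0)$ reads
\begin{equation}\label{eq:basic}
\rho_{\widehat m}(\widehat\pi)+n\{J_n(\hG)-J_n(G_0)\}\le\ell_n(\hG)-\ell_n(G_0)+\kappa_n .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:cons}}

This is the standard argument \citep[Chapter 4]{vdG}. Let $\bar q=(q_{\hG}+q_0)/2$. The penalties are nonnegative and $J_n(G_0)\to0$, so concavity of the logarithm and \eqref{eq:basic} give
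\[
P_n\log(\bar q/q_0)\ge\tfrac12P_n\log(q_{\hG}/q_0)\ge-o(1).
\]
By Pinsker's inequality and (R1),
\[
\tfrac18\|q_{\hG}-q_0\|_{L^1(\mu)}^2\le-P_0\log(\bar q/q_0)\le o(1)\qquad\text{almost surely}.
\]

The map $G\mapsto q_G$ from the compact space $(\cG_K,W_r)$ to $L^1(\mu)$ is continuous by Scheff\'e's lemma and injective by (SI). Its inverse is therefore continuous, and $W_r(\hG,G_0)\to0$. Finally, $\pi_k^0\|\widehat\Phi_{j_k}-\Phi_k^0\|^2\le W_2^2(\hG,G_0)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:sparse}}

Condition (E) holds by Lemma~\ref{lem:env}. Define
\begin{equation}\label{eq:B}
B_n=\sup_G\sum_{i=1}^n\log\{q_G(V_i)+\gamma_n^2F(V_i)\}-\ell_n(G_0),
\end{equation}
where $G$ ranges over mixing measures with at most $K$ atoms in $\Theta_\epsilon$. Lemma~\ref{lem:LR} gives $B_n=O_P(\log n)$. For large $n$, (P1), (P2) and the mean value theorem give
\begin{equation}\label{eq:pen}
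r_{\lambda_n}(t)\ge a_n\min(|t|,b_n)\qquad(t\in\mathbb R).
\end{equation}
Below we discard finitely many events whose probabilities tend to zero.

\medskip\noindent
{\bf Step 1: The surplus coefficients are small.}
By Theorem~\ref{thm:cons}, we may assume that $j_k\in\widehat{\mathcal I}_k$ for each $k$, so that the $j_k$ are distinct. We may also assume that $|\hb_{j_kl}|$ and $|\beta_{kl}^0|$ exceed $\delta\lambda_n$ for all $l\in S_k$.

Let $\cR$ be the set of all pairs $(j,l)\in[\widehat m]\times[p]$ other than the pairs $(j_k,l)$ with $l\in S_k$. Call the corresponding coefficients \emph{surplus}, and put
\[
\Delta=\sum_{(j,l)\in\cR}|\hb_{jl}|.
\]
If $\Delta=0$, then \eqref{eq:main} holds, and so does the event in \eqref{eq:source}. It suffices to show that $\mathbb P(\Delta>0)\to0$.

Each coefficient outside $\cR$ costs $c_n$, as does its counterpart in $G_0$. These terms cancel in \eqref{eq:basic}, leaving
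\begin{equation}\label{eq:budget}
\rho_{\widehat m}(\widehat\pi)+n\sum_{\cR}r_{\lambda_n}(\hb_{jl})\le\ell_n(\hG)-\ell_n(G_0)+\kappa_n .
\end{equation}
The right side is at most $B_n+\kappa_n=O_P(\log n)$, while $na_nb_n/\log n\to\infty$. By \eqref{eq:pen}, we may therefore assume that every surplus coefficient is smaller than $b_n$ in absolute value. Hence
\begin{equation}\label{eq:small}
\Delta\le Kpb_n\to0,\qquad \sum_{\cR}r_{\lambda_n}(\hb_{jl})\ge a_n\Delta .
\end{equation}

\medskip\noindent
{\bf Step 2: If $\Delta>0$, some good fit has a large score.}
Suppose $\Delta>0$. For real $t$, obtain $H_t$ from $\hG$ by multiplying every surplus coefficient by $t/\Delta$. Thus $H_\Delta=\hG$, and each atom of $H_t$ moves along a line at speed at most one.

For $t\in[0,\Delta]$ we have $W_2(H_t,G_0)\le W_2(\hG,G_0)+\Delta\to0$. By (R4), we may assume that\footnote{If $\Omega_1$ is not convex, $H_t$ may have atoms outside $\Theta$. Their total weight tends to zero uniformly in $t$, since the $\beta_k^0$ are interior points. Apply (R4) to $H_t$ conditioned on $\Theta$. This accounts for the factor $2$.}
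\begin{equation}\label{eq:lower}
q_0\le2h_3\,q_{H_t}\qquad(0\le t\le\Delta).
\end{equation}
In particular, $\psi(t)=\ell_n(H_t)$ is finite and differentiable on $[0,\Delta]$.

We may also assume that $H_0\in\cG_K$. Indeed, its $j_k$-th regression vector tends to the interior point $\beta_k^0$. Any other regression vector of $H_0$ equals $0$ and lies within $Kpb_n$ of the closed set $\Omega_1$, which for large $n$ forces $0\in\Omega_1$.

Since $H_0$ and $\hG$ have the same weights, $L_n(\hG)\ge L_n(H_0)$ and \eqref{eq:small} give
\[
\psi(\Delta)-\psi(0)\ge na_n\Delta .
\]
The function $\psi(t)-na_nt$ therefore attains its maximum over $[0,\Delta]$ at some $\tau>0$. Its left derivative there is nonnegative, so
\begin{equation}\label{eq:tau}
\psi'(\tau)\ge na_n,\qquad
\psi(\tau)\ge\psi(\Delta)-na_n\Delta\ge\ell_n(G_0)-\kappa_n .
\end{equation}
The last inequality follows from \eqref{eq:budget} and \eqref{eq:small}.

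\medskip\noindent
{\bf Step 3: A good fit cannot have so large a score.}
Let $s=\gamma_n^{3/2}$ and $C_\epsilon=5/\epsilon^2$. Take $n$ so large that $Kpb_n+s\le\epsilon$ and $C_\epsilon s^2\le\gamma_n^2$. By (E), the function $g_i(t)=q_{H_{\tau+t}}(V_i)$ satisfies $0\le g_i\le F(V_i)$ and $|g_i''|\le F(V_i)$ on $[-\epsilon,\epsilon]$.

Apply Lemma~\ref{lem:calc} to each $g_i$ and sum over $i$. Using \eqref{eq:lower} and $s^{4/3}=\gamma_n^2$, we obtain
\[
s\psi'(\tau)\le\sum_{i=1}^n\log\{q_{H_{\tau+s}}(V_i)+\gamma_n^2F(V_i)\}-\psi(\tau)
+C_\epsilon n\gamma_n^2\,P_n(2h_3F/q_0)^{2/3}.
\]
The atoms of $H_{\tau+s}$ lie in $\Theta_\epsilon$. So \eqref{eq:B} and \eqref{eq:tau} yield
\begin{equation}\label{eq:final}
n\gamma_n^2\,\frac{a_n}{\gamma_n^{1/2}}=sna_n\le B_n+\kappa_n+C_\epsilon n\gamma_n^2\,P_n(2h_3F/q_0)^{2/3}.
\end{equation}

By H\"older's inequality,
\[
P_0(h_3F/q_0)^{2/3}\le(P_0h_3^2)^{1/3}\Big(\int F\,d\mu\Big)^{2/3}<\infty .
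\]
Since $n\gamma_n^2\asymp\log n$, the right side of \eqref{eq:final} is $O_P(\log n)$. The left side is deterministic and, by (P2), of larger order than $\log n$. The probability of \eqref{eq:final} thus tends to zero, and so does $\mathbb P(\Delta>0)$. \hfill$\blacksquare$

\section{Auxiliary Results}\label{app:aux}

\begin{lemma}\label{lem:LR}
Under (E), $B_n=O_P(\log n)$.
\end{lemma}

\begin{proof}
Let $n\ge1/\epsilon$. Round the atoms of $G$ to a $(1/n)$-net of $\Theta_\epsilon$. Round its weights to multiples of $1/n$ that sum to one, changing each by at most $1/n$. The resulting measure $G'$ takes one of $O(n^{K(p+2)})$ values, and (E) gives $q_G\le q_{G'}+(K+1)F/n$.

For any $g\ge0$, independence gives $\mathbb E\prod_i\{g(V_i)/q_0(V_i)\}\le(\int g\,d\mu)^n$. Bounding the maximum over $G'$ by the sum, we get
\[
\mathbb E\,e^{B_n}\le\sum_{G'}\bigg\{1+\Big(\gamma_n^2+\frac{K+1}{n}\Big)\int F\,d\mu\bigg\}^n\le n^C,
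\]
because $n\gamma_n^2=O(\log n)$. Markov's inequality gives $\mathbb P\{B_n>(C+1)\log n\}\le1/n$. Also $B_n\ge0$.
\end{proof}

\begin{lemma}\label{lem:calc}
Let $0<s\le\epsilon\le1$ and $C_\epsilon=5/\epsilon^2$. Suppose $g:[-\epsilon,\epsilon]\to[0,M]$ is $C^2$, with $|g''|\le M$ and $g(0)>0$. Then
\[
s\,\frac{g'(0)}{g(0)}\le\log\frac{g(s)+C_\epsilon s^2M}{g(0)}+C_\epsilon s^{4/3}\Big(\frac{M}{g(0)}\Big)^{2/3}.
\]
\end{lemma}

\begin{proof}
Put $z=sg'(0)/g(0)$. For $0<t\le\epsilon$, Taylor's formula gives $0\le g(\pm t)\le g(0)\pm tg'(0)+t^2M/2$. The choice $t=\epsilon\sqrt{g(0)/M}$ yields Glaeser's inequality $|g'(0)|\le(2/\epsilon)\sqrt{g(0)M}$, that is,
\[
z^2\le4\epsilon^{-2}s^2M/g(0).
\]
Taylor's formula also gives $g(s)\ge g(0)(1+z)-s^2M/2$. Hence
\[
g(s)+C_\epsilon s^2M\ge g(0)(1+z+z^2).
\]
It remains to note that $z\le\log(1+z+z^2)+|z|^{4/3}$ for all real $z$. For $|z|\le1$ this follows from $e^z\le1+z+z^2$. For $|z|>1$ the logarithm is nonnegative and $z\le|z|^{4/3}$.
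\end{proof}

\begin{lemma}\label{lem:env}
Conditions (R2) and (R3)(a) imply (E).
\end{lemma}

\begin{proof}
Since $t-\log t\ge1$ for $t>0$, we have $1\le f_\Phi(x,\cdot)+h_1(\cdot\,;x)$. The right side is $\nu_Y$-integrable, so $\nu_Y$ and $\mu$ are finite.

Fix a closed ball $D\subset U$. Let $Q_v$ be the second-order Taylor polynomial of $\Phi\mapsto f_\Phi(v)$ at the center of $D$. By (R2), the remainder is bounded in $C^2(D)$ uniformly in $v$. The $C^2(D)$ and $L^1(D)$ norms are equivalent on polynomials of degree at most two, so
\[
\|f_{\cdot}(v)\|_{C^2(D)}\le C\Big(1+\int_D|Q_v(\Phi)|\,d\Phi\Big)\le C'\Big(1+\int_Df_\Phi(v)\,d\Phi\Big).
\]
The right side is $\mu$-integrable by Tonelli's theorem, as $\mu$ is finite and each $f_\Phi$ is a density. Choose $\epsilon\le1$ with $\Theta_{2\epsilon}\subset U$, cover $\Theta_{2\epsilon}$ by finitely many such balls, and add the bounds.
\end{proof}

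\section{Additional Results}\label{app:add}

Nothing in this appendix is used in the proofs above.

\subsection{Fits with exactly $K$ components}\label{app:exact}

The optimality of $\hG$ was used twice: in \eqref{eq:basic}, and in the comparison with $H_0$, which has as many components as $\hG$. So only \eqref{eq:basic} needs attention.

Suppose $0\in\Omega_1$ and $\rho_K$ is logarithmic. Form $G^*$ by scaling $G_0$ by $1-(K-K_0)/n$ and adding $K-K_0$ components with regression vector $0$ and weight $1/n$. Then $J_n(G^*)=J_n(G_0)$ and $\ell_n(G^*)\ge\ell_n(G_0)-O(1)$, and the weight penalty of $G^*$ is $O(\log n)$. Comparison with $G^*$ gives \eqref{eq:basic} with $\kappa_n=O(\log n)$, so both theorems hold.

For the counterexample, take unit-variance Gaussian regression with $X$ uniform on $[-1,1]^3$, and let $K_0=1$, $K=2$ and $\beta^0=(1,1,0)$. Let $\Omega_1$ be the union of the closed balls of radius $1/2$ around $\beta^0$ and $e=(0,0,1)$. Use the logarithmic $\rho_2$ and SCAD with $\lambda_n=b_n$.

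A two-component fit whose third coordinates both vanish has both atoms in the first ball. By Lemma~\ref{lem:LR}, its criterion is at most $\ell_n(G_0)-4nc_n+O_P(\log n)$, uniformly over such fits. The fit $(1-1/n)\delta_{\beta^0}+(1/n)\delta_e$ has criterion at least $\ell_n(G_0)-3nc_n-O(\log n)$. Since $nc_n/\log n\to\infty$, the probability in \eqref{eq:source} tends to zero.

\subsection{Gaussian FMR with unknown intercept and variance}\label{app:gauss}

Let $X=(1,X')$, where $X'$ is bounded and has a Lebesgue density. Let the variance range over a compact subset of $(0,\infty)$. Condition (E) was checked in Appendix~\ref{app:cond}, and we verify the others.

For distinct $\Phi_j$, the pairs $(x^\top\beta_j,\phi_j)$ are distinct for almost every $x$. Our form of (SI) then follows from the identifiability of finite normal mixtures \citep{Tei}.

A class of functions indexed continuously by a compact set, with an integrable envelope, obeys the uniform law of large numbers \citep[Lemma 3.10]{vdG}. This gives (R1), with envelope $\log2+F/q_0$.

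For (R4), fix a small $\eta>0$. Any $G$ close enough to $G_0$ puts mass at least $\pi_k^0/2$ within distance $\eta$ of each $\Phi_k^0$. Since $\|\nabla\log f_\Phi\|\le C(1+y^2)$, we get $q_0/q_G\le2e^{C\eta(1+y^2)}$. This bound is in $L^2(P_0)$ when $\eta$ is small.

\subsection{A weaker reading of (R3)}\label{app:weak}

\citet{KLNH} write $h_1(\cdot\,;x)\in L^1(\nu_x)$, with $\nu$ the dominating measure, and use a different symbol for the true conditional law. Suppose nevertheless that $h_1$ is taken to be integrable only under the true law. If (E) holds, as in all their examples, nothing changes.

If (E) fails, our proof still applies given one input of theirs, which we take here as a hypothesis. It is the bound $\sup_{\cG_K}\ell_n-\ell_n(G_0)=O_P(1)$ that they quote from \citet{DG}. Theorem~\ref{thm:cons} and \eqref{eq:budget} do not use (E), so this bound gives $\rho_{\widehat m}(\widehat\pi)=O_P(1)$. By (P0), $1/\min_j\widehat\pi_j=O_P(1)$. Theorem~\ref{thm:cons} then places every fitted atom within $o_P(1)$ of the set $\Theta^0$ of true atoms.

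Taylor's formula and (R3)(b) give (E) with $\Theta^0$ in place of $\Theta$. Lemma~\ref{lem:LR} and Steps 1--3 apply with $\Theta_\epsilon$ replaced by the $\epsilon$-neighborhood of $\Theta^0$, and Theorem~\ref{thm:sparse} follows.

\end{document}
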